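# Pooling Networks and Coresets Are Polynomially Equivalent for Semialgebraic Shape Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks aligned with coreset algorithms can approximate certain shape-fitting problems with a number of parameters independent of the input size. We determine which problems have small networks of this kind. Fix a problem $\mu(P)=\min_y\max_{p\in P}f(p,y)$, where $f$ is continuous and semialgebraic over $\mathbb Q$ on a cube of fixed dimension. For relative error $\varepsilon$ and additive error $\eta$, we show that the optimal model complexity and the optimal coreset size are polynomially related, up to factors of $\log(1/\eta)$ and a doubling of $\eta$. In one direction, continuous networks that pool $m$ real numbers in total force coresets of size $\tilde O(m^d)$ for points in $\mathbb R^d$. This holds at any depth and precision, even if the network changes with the input size. In the other direction, coresets of size $h$ yield one ReLU network with normalized pooling and $\mathrm{poly}(h,\log(1/\eta))$ parameters that works on all inputs of all sizes. Neither fatness nor the existence of $\varepsilon$-kernels is needed. Small continuous networks cannot in general find the coreset itself, so our network computes a *relaxed* $\delta$-net made of combinations of encoded points. All results concern approximation of the optimal value.

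## 1 Introduction

Most linear-time neural models for point clouds alternate between two operations: they transform each point separately, and they pool features over all points. DeepSets [22], PointNet [18] and the Sumformer [3] have this form. We ask which geometric optimization problems such models can approximate with small *model complexity*, that is, with few parameters regardless of the number of input points.

Chen, Ciolli, Sidiropoulos and Wang [7] gave a sufficient condition. They aligned a Sumformer with the $\varepsilon$-kernel technique [2] and obtained an encode-process-decode network for fat inputs. It handles the extent measures that kernels capture, either directly or after linearization. This leaves two basic questions. Could an unaligned network solve problems that have no small coresets? And does every problem with small coresets have a small network, even when kernels do not apply?

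**New work.** We answer both questions, up to polynomial factors, for continuous semialgebraic min-max shape fitting in fixed dimension. We allow a relative error $\varepsilon$ and an additive error $\eta$. The results are most informative when $\eta$ is tiny, which corresponds to high accuracy or to very thin inputs.

**Coresets from neural approximations.** If continuous networks that pool $m$ numbers approximate such a problem at every input size, then it has coresets of size $\tilde O(m^d)$ with the same error (Theorem 3.3). For extent measures determined by the convex hull, we obtain relaxed coresets of size $2m+4$ with no algebraic assumption. Since the pooled numbers have unlimited precision, counting arguments are unavailable. We use necklace splitting.

**Neural approximations from coresets.** Conversely, the mere existence of coresets of size $h$ yields a ReLU network with normalized pooling and $\mathrm{poly}(h,\log(1/\eta))$ parameters, valid at all input sizes (Theorem 4.3). It has the encode-process-decode form of [7], with a deep processor. This form therefore loses only a polynomial against every continuous pooling network.

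**Consequences.** In fixed dimension, minimum enclosing balls and ellipsoids need only $\mathrm{polylog}(1/\eta)$ parameters for additive error $\eta$. Minimum-width shells, and covers by a fixed number of slabs, need $\mathrm{poly}(1/\varepsilon,\log(1/\eta))$. For comparison, the kernel network of [7] uses on the order of $(\alpha\varepsilon)^{-(d-1)}$ directions on $\alpha$-fat inputs, and slab covers have no kernels [11]. We also show that approximating width on all inputs requires complexity exponential in $d$.

**Related work.** Recent work establishes universality across input sizes [21] and approximation rates for Sumformers [19]. Those results concern whole function classes, whereas we determine the complexity of individual problems. Wagstaff et al. [20] use the Borsuk–Ulam theorem to bound the latent dimension of a single sum pooling. Abelson [1] gives lower bounds for smooth real-valued communication. For max pooling alone, it is elementary that a few critical points determine the output [18].

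The closest precedent is due to Kane, Livni, Moran and Yehudayoff [14]. They characterize efficient two-party realizability testing through VC dimension and a Helly-type number. Their protocols transmit selected input points and make discrete choices. A continuous network has more precision than such a protocol but cannot select points (Proposition 2.3), so both directions need different proofs. Our lower bound adapts Alon's necklace splitting [4]. Our upper bound combines the halving method [15] with a robust scatter estimate [17]. Its recursive rescaling is related to the use of the Forster transform for point location [13].

## 2 Preliminaries

Let $X=[-1,1]^d$. A *cloud* is a nonempty finite multiset in $X$, and $+$ denotes multiset union. We write $t_+=\max(t,0)$ and $\mathrm{clip}(t)=\min(1,t_+)$.

**Pooling networks.**

**Definition 2.1.** A *pooling network* maps a cloud $C$ to vectors $Z_1,Z_2,\dots$, computed in order. Each coordinate of $Z_l$ is the sum or the maximum, over $p\in C$, of the corresponding coordinate of $\phi_l(p,Z_1,\dots,Z_{l-1})$, where $\phi_l$ is continuous. The concatenation $Z(C)\in\mathbb R^m$ is the *transcript*, and $m$ is the *pooled dimension*. The output $\mathcal N(C)$ is an arbitrary function of $Z(C)$.

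This includes Sumformers of any depth with a pooled readout. It does not include full self-attention. Our upper bounds use a special case.

**Definition 2.2.** In a *ReLU network with normalized pooling*, every pooling has the form
$$\frac{\sum_{p\in C}w(p)\phi(p)}{\max\big(1,\sum_{p\in C}w(p)\big)}.$$
Here $w(p)\in[0,1]$ and $\phi(p)$ are ReLU MLPs of $p$ and the earlier pooled vectors. The output is a ReLU MLP of the pooled vectors.

This pooling plays the role of the modified softmax of [7]. It is a continuous function of two sums, so Definition 2.1 covers it.

**Shape fitting and coresets.** A *semialgebraic shape-fitting problem* consists of a parameter cube $Y=[0,1]^D$ and a continuous cost $f:X\times Y\to[0,1]$ whose graph is defined by polynomial inequalities with rational coefficients. Typically $f(p,y)$ is the rescaled distance from $p$ to the shape with parameter $y$. Define
$$\mu(P)=\min_{y\in Y}\max_{p\in P}f(p,y),\qquad \mu_h(P)=\max_{Q\subseteq P,\ 1\le|Q|\le h}\mu(Q).$$
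Throughout, $f$ is fixed. Implicit constants and the degrees of polynomials may depend on it.

Let $0\le\varepsilon\le1$ and $0<\eta\le1/2$. A subset $Q\subseteq P$ is an *$(\varepsilon,\eta)$-coreset* if $\mu(P)\le(1+\varepsilon)\mu(Q)+\eta$. Following [7], a *relaxed* coreset may be any subset of $\mathrm{CH}(P)$. A network is an *$(\varepsilon,\eta)$-approximation* if
$$\mathcal N(C)\le\mu(C)\le(1+\varepsilon)\mathcal N(C)+\eta.$$
A two-sided guarantee takes this form after an affine change of the output. We use the same terms for any extent measure, meaning any monotone function of point sets.

**Motivating example.** The minimum enclosing disk of a planar set has an exact coreset of three points. One might hope to build a small network that locates them. This is impossible even approximately.

**Proposition 2.3.** *Suppose a pooling network of pooled dimension $m\ge1$ maps every planar cloud $C$ of size $2m+2$ to a finite set $Q$. Suppose each point of $Q$ is within distance $\eta$ of $C$, and the enclosing radius of $Q$ is at least half that of $C$. Then $m\ge 1/(2\eta)-2$.*

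Nevertheless, we will compute the radius to within $\eta$ using $\mathrm{polylog}(1/\eta)$ parameters. All proofs are in Appendix A.

## 3 Coresets from neural approximations

### 3.1 Indistinguishable clouds

We first show that every pooling network confuses a cloud containing all of $P$ with a cloud that has few distinct points.

**Theorem 3.1.** *Let $P$ be a set of $N\ge2$ points covered by path-connected sets $K_1,\dots,K_c\subseteq X$, and let $b_j\in P\cap K_j$. Consider a pooling network of pooled dimension $m$ on clouds of size $n\ge4(m+1)cN^2$. There are clouds $P^+,P^-$ of size $n$ in $\bigcup_jK_j$ such that:*

1. *$Z(P^+)=Z(P^-)$;*
2. *$P^+$ contains every point of $P$;*
3. *$P^-$ has at most $2m+3$ distinct points besides $b_1,\dots,b_c$.*

Intuitively, we string $P$ along a path and split the path into many parts with equal transcripts. The union of the parts has that transcript too, and some part consists of few intervals. Taking $c=1$ and $K_1=\mathrm{CH}(P)$ gives the following.

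**Corollary 3.2.** *Let $\mu$ be an extent measure that depends only on the convex hull. Suppose that for every $n$ it has an $(\varepsilon,\eta)$-approximation of pooled dimension $m$ on clouds of size $n$. Then every finite $P\subseteq X$ has a relaxed $(\varepsilon,\eta)$-coreset of size at most $2m+4$. Here $\eta=0$ is allowed.*

### 3.2 General shapes

The cloud $P^-$ may contain points outside $P$. For nonconvex shapes these can raise the cost, so $P^-$ need not say anything about $P$. We use LP duality to find polynomially many connected regions in which a few extra points are harmless.

**Theorem 3.3.** *Fix a semialgebraic shape-fitting problem. Suppose a pooling network of pooled dimension $m$ is an $(\varepsilon,\eta)$-approximation on clouds of size $n$. Then every $P\subseteq X$ with $4(m+1)|P|^3\le n$ has an $(\varepsilon,\eta)$-coreset of size $O\big((m+2)^d\log^{d+1}(m+2)\big)$.*

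## 4 Neural approximations from coresets

### 4.1 Relaxed $\delta$-nets

A $\delta$-net selects an input point in every heavy halfspace. We replace selected points by combinations, as [7] did for kernels.

**Definition 4.1** (Relaxed $\delta$-net). Let $\pi$ be a finitely supported probability measure on the unit ball of $\mathbb R^E$. Vectors $M_1,\dots,M_K\in\mathrm{CH}(\{0\}\cup\operatorname{supp}\pi)$ form a *relaxed $\delta$-net with margin $\gamma$* if, for all $\|g\|\le1$,
$$\pi\{v:\langle g,v\rangle\ge\gamma\}\ge\delta\quad\Longrightarrow\quad\max_i\langle g,M_i\rangle\ge\frac{\gamma\delta}{2K}.$$

Set $\kappa=8E$. Fix a partition of unity $\chi_1,\dots,\chi_B$ on $[-1,1]^E$ by products of hat functions, each with support of diameter at most $1/(4\sqrt\kappa)$. The number $B\ge2$ depends only on $E$.

> **Algorithm 1** Relaxed $\delta$-nets
>
> **Require:** a measure $\pi$ of mass at most 1, and $\delta,\gamma\in(0,1/2]$
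>
> 1. Set $\lambda=\gamma^2/4$, $L=\lceil4\kappa\ln(4/\delta)\rceil$, $K=B^L$ and $J=\lceil E\log_2(1+\kappa/\lambda)\rceil$.
> 2. Let $\mathcal U$ contain the constant function 1.
> 3. Repeat $L$ times. For each $u\in\mathcal U$:
>    - Set $\sigma=u\pi/\max(\int u\,d\pi,\ \delta/(4K))$.
>    - Starting from $S=\lambda I$, apply $J$ times the map $\Lambda(S)=\lambda I+\kappa\int\frac{vv^T}{1+v^TS^{-1}v}\,d\sigma(v)$.
>    - Replace $u$ by the $B$ functions $u(v)\chi_j(\tilde v)$, where $\tilde v=S^{-1/2}v/\sqrt{1+v^TS^{-1}v}$.
> 4. **Return** the $K$ vectors $\int u(v)\,v\,d\pi(v)$ for $u\in\mathcal U$.

**Theorem 4.2.** *Fix $E$. If $\pi$ is a probability measure, Algorithm 1 returns a relaxed $\delta$-net with margin $\gamma$ and size $K=\delta^{-O(1)}$. For every $\pi$ of mass at most 1, its output is computed to within $\xi$ by ReLU MLPs and integrations against $\pi$. These use $\mathrm{poly}(1/\delta,\log(1/\gamma),\log(1/\xi))$ parameters, which do not depend on $\pi$.*

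### 4.2 The approximating architecture

**Theorem 4.3.** *Fix a semialgebraic shape-fitting problem. For all $h\ge1$ and $0<\eta\le1/2$, there is a ReLU network $\mathcal N$ with normalized pooling and $\mathrm{poly}(h,\log(1/\eta))$ parameters such that every cloud $P$ satisfies*
$$\mu_h(P)-\eta\le\mathcal N(P)\le\mu(P).$$
*On clouds of size at most $n$, plain sum pooling achieves the same with $\mathrm{poly}(h,\log(n/\eta))$ parameters.*

The encoder $\Psi:X\to\mathbb R^E$ lists all monomials up to a fixed degree, scaled by a rational constant to lie in the unit ball. The processor builds a list $H$ of combinations of encoded points. To interpret them, define
$$V(M,y,r)=\min_\sigma\Big[\int(f(x,y)-r)_+\,d\sigma(x)+\Big\|M-\int\Psi\,d\sigma\Big\|\Big],$$
where $\sigma$ ranges over measures on $X$ of mass at most 1. If $M\in\mathrm{CH}(\{0\}\cup\Psi(P))$ and $V(M,y,r)>0$, then some input point has cost greater than $r$ for the shape $y$. Thus $M$ rules out $y$ without identifying that point.

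Let $V_H=\max_{M\in H}V(M,\cdot,\cdot)$, with $V_\emptyset=0$. For small $\theta,\zeta>0$, set
$$s(y)=\zeta+\Big(1-\frac{V_H(y,r)}{\theta}\Big)_+,\qquad
\mathrm{score}(p)=\frac{\int_Ys(y)\,\mathrm{clip}\big(\frac{f(p,y)-r}{\eta}-1\big)\,dy}{\int_Ys(y)\,dy}.$$
The function $s$ weights the shapes not yet ruled out. The score measures the fraction of them that fit $p$ badly. The values of $\delta,\gamma,\theta,\zeta$ and $T$ are chosen in the proof.

> **Algorithm 2** Approximating $\mu$
>
> 1. Set $\ell=0$. For $i=1,\dots,\lceil\log_2(1/\eta)\rceil$, perform steps 2–4.
> 2. Set $r=\ell+2^{-i}$ and $H=\emptyset$.
> 3. Repeat $T$ times:
>    - Compute $\widehat{\mathrm{score}}(p)$ within $1/(8h)$ of $\mathrm{score}(p)$.
>    - Set $w(p)=\mathrm{clip}(4h\,\widehat{\mathrm{score}}(p)-2)$ and $\pi=w/\max(1,\sum_pw(p))$.
>    - Run Algorithm 1 to accuracy $\theta/8$ on the image of $\pi$ under $\Psi$. Append its output to $H$.
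> 4. Compute $\hat v$ within $\theta/16$ of $\min_yV_H(y,r)$. Add $2^{-i}\,\mathrm{clip}(4\hat v/\theta-3/4)$ to $\ell$.
> 5. **Return** $\ell$.

## 5 Model complexity of extent measures

Let $h(\varepsilon,\eta)$ be the worst-case size of a smallest $(\varepsilon,\eta)$-coreset. Let $m(\varepsilon,\eta)$ be the least pooled dimension of $(\varepsilon,\eta)$-approximations, where a different pooling network is allowed for each input size. Let $W(\varepsilon,\eta)$ be the least number of parameters of one ReLU network with normalized pooling that is an $(\varepsilon,\eta)$-approximation at all sizes.

**Theorem 5.1.** *For every semialgebraic shape-fitting problem, writing $m=m(\varepsilon,\eta)$,*
$$h(\varepsilon,\eta)=O\big((m+2)^d\log^{d+1}(m+2)\big),\qquad m\le W(\varepsilon,\eta),$$
$$W(\varepsilon,2\eta)\le\mathrm{poly}\big(h(\varepsilon,\eta),\log(1/\eta)\big).$$

In particular, arbitrary continuous maps and size-specific weights give at most a polynomial advantage over a single ReLU network.

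**Corollary 5.2.** *Fix $d$ and $k$, and consider inputs in $X$.*

1. *The radius of the minimum enclosing ball and the volume of the minimum enclosing ellipsoid have $W(0,\eta)\le\mathrm{polylog}(1/\eta)$.*
2. *For $\varepsilon>0$, the minimum width of an enclosing spherical shell and of a cover by $k$ slabs have $W(\varepsilon,\eta)\le\mathrm{poly}(1/\varepsilon,\log(1/\eta))$.*
3. *The planar problem $f((x,t),y)=(t-|x-y|)_+$, which places a V-shaped notch among the points, has $m(\varepsilon,\eta)\ge\eta^{-1/2+o(1)}$.*

The next result shows that the restrictions to fixed dimension and to shape fitting are both needed.

**Proposition 5.3.** *(a) For $d\ge2$ and $\varepsilon>0$, the width of a point set satisfies $2m(\varepsilon,0)+4\ge(2\varepsilon)^{-(d-1)/2}$. (b) The planar diameter has exact coresets of size 2, but $m(0,\eta)\ge\eta^{-1/2}-1$.*

## 6 Conclusion and Limitations

For semialgebraic shape fitting in fixed dimension, coreset size determines the complexity of pooling networks up to a polynomial and factors of $\log(1/\eta)$. Relaxing input points to combinations, which [7] introduced to ease implementation, is what lets our network attain this bound.

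The results have several limitations. The polynomials have large, problem-dependent degrees, and the constructed networks have polynomial depth. They approximate the optimal value and do not return an optimal shape. We prove that suitable weights exist, not that training finds them. The lower bounds do not cover randomized networks or full self-attention.

# A Technical Appendices and Supplementary Material

## A.1 Additional details from Section 2

We use the following standard facts.

- **(F1)** Every open semialgebraic subset of $\mathbb R^k$ is a finite union of sets $\{q_1>0,\dots,q_t>0\}$, where the $q_j$ are polynomials [6, Theorem 2.7.2].
- **(F2)** Let $F,G$ be continuous semialgebraic functions on a compact semialgebraic set, with $F=0$ wherever $G=0$. Then $|F|^a\le C|G|$ for some $a,C>0$ [6, Corollary 2.6.7]. In particular, $f$ is Hölder continuous.
- **(F3)** The sign conditions of $t$ polynomials of bounded degree divide $\mathbb R^k$ into $O(t^k)$ path-connected cells [5]. Hence semialgebraic families of bounded complexity have bounded VC dimension.
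- **(F4)** For ranges of bounded VC dimension and a finitely supported probability measure, some $O(\delta^{-1}\log\delta^{-1})$ support points meet every range of measure greater than $\delta$ [12].
- **(F5)** For a fixed number of variables and bounded degree, quantifier elimination and cylindrical algebraic decomposition take polynomial time in the bit model. Each cell has a description of bounded complexity [5].
- **(F6)** For prime $q$, there is no $\mathbb Z_q$-equivariant map from a $k$-connected complex to a complex of dimension at most $k$ with a free action [8].

The first lemma uses bit extraction together with a median over shifted grids, an idea from [16].

**Lemma A.1.** *Let $F:[0,1]^k\to\mathbb R$. Suppose a Boolean circuit of size $S$ maps each $\tilde x\in2^{-b}\mathbb Z^k\cap[0,1]^k$ to a binary number that is within $\alpha$ of $F(x)$ whenever $\|x-\tilde x\|_\infty\le2^{-b}$. Then a ReLU MLP with $\mathrm{poly}(k,b,S)$ parameters is within $\alpha$ of $F$ everywhere.*

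*Proof.* Let $\omega=1/(2k+1)$. For each shift $j=0,\dots,2k$ and coordinate $i$, start with $z=2^bx_i+j\omega$. For $l=b,\dots,0$, compute $\beta_l=\mathrm{clip}((z-2^l)/\omega+1)$ and subtract $2^l\beta_l$ from $z$.

This gives the exact bits of $\lfloor2^bx_i+j\omega\rfloor$ unless the fractional part lies in $(1-\omega,1)$. Each coordinate spoils at most one shift. For every shift, simulate the circuit by ReLU gates. At least $k+1$ of the $2k+1$ results are within $\alpha$ of $F(x)$. So is their median, which a network of maxima and minima computes. ∎

**Lemma A.2.** *Fix $k$. Let $A\subseteq[0,1]^k$ be given by a formula with rational polynomials of bounded degree. Its volume can be computed to within $\alpha\operatorname{vol}(A)+2^{-b}$ in time polynomial in $1/\alpha$, $b$ and the length of the formula.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. By (F5), $A$ is, up to a null set, a disjoint union of polynomially many cells
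$$\{(x,t):x\in A',\ a_0(x)<t<a_1(x)\}$$
of bounded complexity. Split $A'$ according to the integer $i$ with $(1+\alpha')^{-i-1}<a_1-a_0\le(1+\alpha')^{-i}$. Discard the part where $a_1-a_0\le2^{-b'}$.

This leaves $O(b'/\alpha')$ sets. By (F5), they have bounded complexity and coefficients of polynomial length. Estimate their volumes inductively and add them with weights $(1+\alpha')^{-i}$. Taking $\alpha'=\Theta(\alpha)$ and $b'$ polynomially large proves the claim. ∎

**Proof of Proposition 2.3.** Let $N=m+1$, and let $u_i$ be the unit vector at angle $\pi i/N$ for $1\le i\le N$. For $x$ on the boundary of $[-1,1]^N$, set $C(x)=\{\pm(x_i)_+u_i\}_i$. By the Borsuk–Ulam theorem, some $C(x)$ and $C(-x)$ have the same transcript, and hence the same output $Q$. One of these clouds has enclosing radius 1.

Each $z\in Q$ is within $\eta$ of some $p\in C(x)$ and some $p'\in C(-x)$. If either is the origin, then $\|z\|\le\eta$. Otherwise they lie on different lines $\mathbb Ru_i$. Then $\|p\|\sin(\pi/N)\le2\eta$, so $\|p\|\le\eta N$. In both cases $\|z\|\le\eta(m+2)$, and therefore $\eta(m+2)\ge1/2$. ∎

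## A.2 Proof details

### A.2.1 Proofs from Section 3

**Lemma A.3.** *Let $C_1,\dots,C_q$ be clouds of equal size, and let $C_0$ be any multiset. If all the clouds $C_0+qC_i$ have transcript $Z$, then so does $C_0+C_1+\dots+C_q$.*

*Proof.* Induct over the pooling steps. If the earlier pooled vectors agree, then all these clouds use the same feature map. A sum over $C_0+\sum_iC_i$ is the average of the sums over the clouds $C_0+qC_i$. A maximum is the largest of the corresponding maxima. ∎

The next lemma is the standard topological proof of necklace splitting, which does not require additivity. We write $|A|$ for the length of $A\subseteq[0,1]$.

**Lemma A.4.** *Let $q$ be prime. Let $\Phi$ map finite unions of intervals in $[0,1]$ to $\mathbb R^s$, continuously with respect to $|A\triangle A'|$. Then $s(q-1)$ cuts suffice to divide $[0,1]$ into sets $A_1,\dots,A_q$ with equal values of $\Phi$.*

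*Proof.* Let $k=s(q-1)$. Divisions with $k$ cuts are parametrized by the join of $k+1$ copies of $\mathbb Z_q$, which is $(k-1)$-connected. Subtracting the mean from $(\Phi(A_1),\dots,\Phi(A_q))$ gives an equivariant map to a $k$-dimensional vector space. The action on this space is free away from 0. If the map had no zero, normalizing it would contradict (F6). ∎

**Proof of Theorem 3.1.** Choose a prime $q\in[N,2N]$. Set $n_0=2N(m+1)$ and $\beta=1/(qn_0)$. Let $C_0$ consist of $n-cqn_0\ge0$ copies of $b_1$.

*The path.* Let $\Omega$ be the set of tuples in $\prod_jK_j$ that differ from $(b_1,\dots,b_c)$ in at most one entry. It is path-connected. For each $p\in P$, choose $e_p\in\Omega$ having $p$ as an entry. Divide $[0,1]$ into $N$ equal intervals $I_p$. Choose a continuous $\Gamma:[0,1]\to\Omega$ that equals $e_p$ at all points of $I_p$ at distance at least $\beta/2$ from its ends.

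*From sets to clouds.* For a finite union of intervals $A$, define
$$F_A(x)=|A\cap[0,x]|,\qquad G_A(t)=|\{x\in[0,1]:F_A(x)<t\}|,$$
$$t_i(A)=\frac1\beta\int_{(i-1)\beta}^{i\beta}G_A(t)\,dt\qquad(1\le i\le n_0).$$
Each $t_i$ is continuous, because
$$\int|G_A-G_{A'}|\le\int_0^1|F_A-F_{A'}|\le|A\triangle A'|.$$
Let $C(A)$ be the cloud formed by all entries of $\Gamma(t_1(A)),\dots,\Gamma(t_{n_0}(A))$.

Apply Lemma A.4 to $\Phi(A)=\big(|A|,\,Z(C_0+qC(A))\big)$. With $k=(m+1)(q-1)$ cuts, we obtain sets $A_1,\dots,A_q$ of length $1/q$ for which the clouds $C_0+qC(A_j)$ have equal transcripts. By Lemma A.3, $P^+=C_0+\sum_jC(A_j)$ has that transcript as well.

*Counting.* Cut also at the ends of the intervals $I_p$, and call the resulting intervals *pieces*. Each $A_j$ consists of $n_0$ consecutive *blocks* of length $\beta$, and $t_i(A_j)$ is the barycenter of block $i$. A block that lies in a single piece of $I_p$ contributes the tuple $e_p$.

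Each $I_p$ has at most $k+1\le(m+1)q$ pieces. One of them has length at least $1/(N(m+1)q)=2\beta$, so it contains a whole block. Thus $P^+$ contains $P$.

There are at most $k+N\le(m+2)q$ pieces in total, so some $A_j$ has at most $m+2$. At most $m+1$ of its blocks straddle two or more pieces. It therefore contributes at most $2m+3$ distinct tuples, each with at most one entry that is not a base point. Take $P^-=C_0+qC(A_j)$. ∎

**Proof of Corollary 3.2.** The case $|P|=1$ is trivial. Otherwise apply Theorem 3.1 with $K_1=\mathrm{CH}(P)$. Since $\mathcal N(P^+)=\mathcal N(P^-)$,
$$\mu(P)\le\mu(P^+)\le(1+\varepsilon)\mathcal N(P^-)+\eta\le(1+\varepsilon)\mu(P^-)+\eta.\tag{1}$$
The support of $P^-$ is the required coreset. ∎

**Proof of Theorem 3.3.** Assume $|P|\ge2$. Let $\delta_2=1/(4m+7)$, and let $t=O(\delta_2^{-1}\log\delta_2^{-1})$ be the net size in (F4). Let $c_0=O(t^d)$ be the cell bound in (F3) for $t$ sublevel sets of the functions $f(\cdot,y)$ in $X$. Set
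$$\delta_1=\frac1{2(c_0+2m+3)},$$
and let $h=O(\delta_1^{-1}\log\delta_1^{-1})$ be the corresponding net size. This $h$ satisfies the stated bound. Put $a=\mu_h(P)$, and say that $y$ *misses* $x$ if $f(x,y)>a$.

Every distribution on $P$ has a $\delta_1$-net of at most $h$ points for the sets of missed points. By the definition of $a$, some $y$ misses no point of that net. This $y$ misses mass at most $\delta_1$. By the minimax theorem, there is a finitely supported distribution $\nu$ on $Y$ that misses each $p\in P$ with probability at most $\delta_1$.

Take a $\delta_2$-net $y_1,\dots,y_t$ under $\nu$ for the ranges
$$R_{x,x'}=\{y:f(x,y)>a\ge f(x',y)\}.$$
Partition $X$ into at most $c_0$ path-connected cells, so that each $y_i$ misses all or none of each cell. Let $K_1,\dots,K_c$ be the cells that meet $P$. Then $c\le\min(c_0,|P|)$. Choose $b_j\in P\cap K_j$.

For $x\in K_j$, the range $R_{x,b_j}$ avoids the net. So $\nu$ misses $x$ with probability at most $\delta_1+\delta_2$. Now apply Theorem 3.1. The probability that $y\sim\nu$ misses some point of $P^-$ is at most
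$$c_0\delta_1+(2m+3)(\delta_1+\delta_2)=\frac12+\frac{2m+3}{4m+7}<1.$$
Hence $\mu(P^-)\le a=\mu_h(P)$. Inequality (1) completes the proof. ∎

### A.2.2 Proofs from Section 4

**Proof of Theorem 4.2.**

*The rescaling.* The map $\Lambda$ preserves the positive semidefinite order and satisfies $\Lambda(2S)\preceq2\Lambda(S)$. The iterates $S_t$, starting from $S_0=\lambda I$, increase and are bounded by $(\lambda+\kappa)I$.

Once $S_{t+1}\preceq2S_t$ holds, it holds at every later step. Whenever it fails, the determinant more than doubles. By the choice of $J$, the matrix $S=S_J$ therefore satisfies $S\preceq\Lambda(S)\preceq2S$. Equivalently,
$$I\preceq\lambda S^{-1}+\kappa\int\tilde v\tilde v^T\,d\sigma\preceq2I.\tag{2}$$

*One split.* Fix $g\ne0$ with $\|g\|\le1$. Call a weight function *decided* if $\langle g,v\rangle>0$ wherever it is positive, or if $\langle g,v\rangle<\gamma$ wherever it is positive. We claim that if $\sigma$ is a probability measure, then the decided functions $\chi_j(\tilde v)$ have total $\sigma$-mass at least $1/(4\kappa)$.

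Write $\hat g=S^{1/2}g/\|S^{1/2}g\|$. Then
$$\langle g,v\rangle=\|S^{1/2}g\|\,\frac{\langle\hat g,\tilde v\rangle}{\sqrt{1-\|\tilde v\|^2}}.$$

First suppose $g^TSg\le2\lambda$. Taking traces in (2) gives $\int\|\tilde v\|^2d\sigma\le1/4$. So at least half the mass has $\|\tilde v\|\le1/\sqrt2$. Any $\chi_j$ that is positive at such a point is supported where $\|\tilde v\|\le0.8$. There $|\langle g,v\rangle|\le\frac43\sqrt{2\lambda}<\gamma$, so this $\chi_j$ is decided.

Now suppose $g^TSg>2\lambda$. Then $\lambda\hat g^TS^{-1}\hat g<1/2$, and (2) gives $\int\langle\hat g,\tilde v\rangle^2d\sigma\ge1/(2\kappa)$. The integrand is at most 1, so mass at least $1/(4\kappa)$ has $|\langle\hat g,\tilde v\rangle|\ge1/(2\sqrt\kappa)$. On the support of any $\chi_j$ that is positive at such a point, $\langle g,v\rangle$ has constant nonzero sign. This proves the claim.

*All splits.* Children of decided functions are decided. Let $U_l$ be the $\pi$-mass of the undecided functions after $l$ splits. The claim applies to every function of mass at least $\delta/(4K)$, so
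$$U_{l+1}\le\Big(1-\frac1{4\kappa}\Big)U_l+B^l\frac{\delta}{4K}.$$
Hence $U_L\le\delta/4+\delta/4=\delta/2$.

Suppose $\pi\{\langle g,v\rangle\ge\gamma\}\ge\delta$. The final functions sum to 1, so some decided $u$ gives this set mass at least $\delta/(2K)$. Then $\langle g,v\rangle>0$ wherever $u>0$. Thus $\langle g,\int uv\,d\pi\rangle\ge\gamma\delta/(2K)$.

*Implementation.* The algorithm performs $\mathrm{poly}(1/\delta,\log(1/\gamma))$ operations of fixed arity. They are sums, products, maxima, hat functions, divisions, square roots, and the maps $S\mapsto S^{-1}$ and $S\mapsto S^{-1/2}$. Clamp arguments and eigenvalues to their known ranges. Each operation then has Lipschitz constant $(\gamma\delta)^{-O(1)}$ and is computable to $b$ bits in polynomial time.

Integration against $\pi$ does not increase uniform error. So polynomially many bits per operation give final error at most $\xi$. Apply Lemma A.1 to each operation. ∎

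The next lemma reduces semialgebraic conditions to a few halfspaces in the encoded space. It fixes the degree of $\Psi$.

**Lemma A.5.** *For a suitable degree of $\Psi$, there are $\gamma=\eta^{O(1)}$ and $R=O(\log^{O(1)}(1/\eta))$ with the following property. For all $y\in Y$ and $r\in[0,1]$, there is a set of at most $R$ vectors $g$ with $\|g\|\le1$ such that, for all $x\in X$:*

1. *if $f(x,y)\ge r+\eta$, then $\langle g,\Psi(x)\rangle\ge\gamma$ for some $g$;*
2. *if $\langle g,\Psi(x)\rangle>0$ for some $g$, then $f(x,y)>r+\eta/2$.*

*Proof.* Extend $f$ to all of $\mathbb R^{d+D}$ by clamping coordinates. By (F1), the open set $\{(x,y,z):f(x,y)>z\}$ equals $\{q>0\}$. Here $q=\max_i\min_{j\le t}q_{ij}$ for finitely many polynomials $q_{ij}$. Scale them so that $|q_{ij}|\le1$ on $X\times Y\times[0,2]$. By (F2), $(f-z)_+^a\le Cq_+$ on this box.

Set $z=r+\eta/2$. If $f(x,y)\ge r+\eta$, then for some $i$ all the values $q_{ij}(x,y,z)$ lie in $[\eta^{O(1)},1]$. Choose $a_1,\dots,a_t$ from a geometric grid of $O(\log(1/\eta))$ values so that $|q_{ij}(x,y,z)/a_j-1|\le1/(2t)$. The polynomial
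$$G(x')=1-\sum_{j=1}^t\Big(\frac{q_{ij}(x',y,z)}{a_j}-1\Big)^2$$
is at least $1/2$ at $x$. Wherever it is positive, all the $q_{ij}$ with this index $i$ are positive. It has bounded degree and coefficients of size $\eta^{-O(1)}$. Take the normalized coefficient vectors of $G$ over all choices of $i,a_1,\dots,a_t$. ∎

**Proof of Theorem 4.3.** We may assume that $\eta$ and $\gamma$ are powers of two, and it suffices to prove the bound with $3\eta$ in place of $\eta$. Take $\gamma$ and $R$ from Lemma A.5. Set $\delta=1/(8hR)$, take $K$ from Algorithm 1, and put $\theta=\eta\gamma\delta/(8K)$.

The function $V$ is 1-Lipschitz in $M$ and in $r$, and Hölder in $y$. By Carathéodory's theorem, the minimum defining it can be taken over measures with $E+2$ atoms. So $V$ is a fixed semialgebraic function over $\mathbb Q$.

By Hölder continuity, there is $v_0=\theta^{O(1)}$ such that each $y_0\in Y$ lies in a subcube of $Y$ of volume $v_0$ on which $V_H$ varies by at most $\theta/4$. Set
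$$\zeta=\frac{v_0}{40h},\qquad T=\lceil8h\ln(2/\zeta)\rceil.$$

*Step 1: if $\mu(P)\le r$, the phase leaves $\ell$ unchanged.* Let $y$ be optimal for $P$. Each exact output of Algorithm 1 is $\int\Psi\,d\sigma$ for a measure $\sigma$ on $P$ of mass at most 1. It therefore has $V=0$ at $(y,r)$. The computed outputs thus give $V_H(y,r)\le\theta/8$. Hence $\hat v\le3\theta/16$, and the increment is zero.

*Step 2: the effect of one round.* Suppose $\pi$ is a probability measure, and $y$ satisfies
$$\pi\{p:f(p,y)\ge r+\eta\}\ge\frac1{8h}.\tag{3}$$
Then some $g$ from Lemma A.5 has $\pi\{\langle g,\Psi\rangle\ge\gamma\}\ge\delta$. By Theorem 4.2, some exact output $M$ has $\langle g,M\rangle\ge\gamma\delta/(2K)$.

Since $\langle g,\Psi\rangle\le1$, part 2 of Lemma A.5 gives $(f(\cdot,y)-r)_+\ge\frac\eta2\langle g,\Psi\rangle$ on $X$. Consequently, for every $\sigma$,
$$\int(f-r)_+\,d\sigma+\Big\|M-\int\Psi\,d\sigma\Big\|\ge\frac\eta2\langle g,M\rangle\ge2\theta.$$
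After the round, $V_H(y,r)\ge\theta$, and so $s(y)=\zeta$.

*Step 3: if $\mu_h(P)\ge r+2\eta$, the phase sets $\ell=r$.* Choose $Q\subseteq P$ with $|Q|\le h$ and $\mu(Q)\ge r+2\eta$. For each $y$, some $p\in Q$ has $f(p,y)\ge r+2\eta$. So in every round the scores on $Q$ sum to at least 1, and some point has score at least $1/h$. That point has $w=1$, which makes $\pi$ a probability measure.

Every point with $w>0$ has score at least $3/(8h)$. Draw $y$ with density proportional to $s$. The left side of (3) then has expectation at least $3/(8h)$, so (3) holds with probability at least $1/(8h)$.

The function $s$ never increases during a phase. By Step 2, the value $I_t=\int_Ys$ after $t$ rounds satisfies
$$I_{t+1}\le\Big(1-\frac1{8h}\Big)I_t+\zeta.$$
Since $I_0\le2$, we get $I_T\le9h\zeta<v_0/4$.

If some $y_0$ had $V_H(y_0,r)\le\theta/2$, then $s\ge1/4$ on a subcube of volume $v_0$, a contradiction. Therefore $\hat v\ge7\theta/16$, and the increment is exactly $2^{-i}$.

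*Step 4: the output.* We claim that after phase $i$,
$$\ell\le\mu(P)\qquad\text{and}\qquad\mu_h(P)-2\eta\le\ell+2^{-i}.$$
Both inequalities hold initially. The first is preserved because, by Step 1, $\ell$ increases only when $\mu(P)>r$, and it never passes $r$.

For the second, if $\mu_h(P)\ge r+2\eta$, then Step 3 shows that the right side keeps its previous value. Otherwise $\mu_h(P)-2\eta<r\le\ell+2^{-i}$. At the end, $\mu_h(P)-3\eta\le\ell\le\mu(P)$.

*Step 5: the number of parameters.* Both $\log(1/\theta)$ and $\log(1/\zeta)$ are $O(\log(h/\eta))$. The quantities $K$, $T$ and $|H|$ are $\mathrm{poly}(h,\log(1/\eta))$. Integration against $\pi$ is exactly one normalized pooling, so Theorem 4.2 implements Algorithm 1. We include the evaluation of $\Psi$ among its operations.

The denominator of the score is at least $\zeta$. Rounding $p$, $r$ and $H$ to $O(\log(h/\eta))$ bits therefore changes the score by at most $1/(16h)$. For rational inputs, its numerator and denominator are the volumes under the graphs of the integrands. Each such region is an intersection of $O(|H|+1)$ semialgebraic sets of bounded complexity in $\mathbb R^{D+1}$. Lemma A.2 computes their ratio to within $1/(16h)$ in polynomial time. Lemma A.1 then gives a polynomial-size MLP for $\widehat{\mathrm{score}}$.

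Likewise, $\min_yV_H(y,r)$ is Lipschitz in $(H,r)$, and binary search with (F5) approximates it in polynomial time. This gives an MLP for $\hat v$. All remaining operations are exact ReLU computations.

Steps 1–4 were proved for the lists and weights that the network actually computes. So errors do not accumulate across rounds, and no parameter depends on $|P|$.

Finally, suppose $|P|\le n$. Compute $w(p)$ as before, approximate each product $w(p)\phi(p)$ with $\lceil\log_2n\rceil$ extra bits, and sum. Then approximate the division by $\max(1,\sum_pw(p))\in[1,n]$. By Lemma A.1, this replaces each normalized pooling by sum pooling, at a cost polynomial in $\log n$ and the required number of bits. ∎

### A.2.3 Proofs from Section 5

**Proof of Theorem 5.1.** The first bound is Theorem 3.3, with $n$ chosen large enough for the given $P$. The second holds because each pooled coordinate requires at least one parameter. For the third, apply Theorem 4.3 with $h=h(\varepsilon,\eta)$ and accuracy $\eta/2$. Then
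$$\mu(P)\le(1+\varepsilon)\mu_h(P)+\eta\le(1+\varepsilon)\mathcal N(P)+2\eta.\qquad∎$$

**Proof of Corollary 5.2.** We rescale costs and parameter boxes by rational constants. We also use the fact that the unit sphere is a continuous semialgebraic image of a cube.

*Part 1.* For balls, take $f(p,y)=\|p-y\|$. Helly's theorem gives $h\le d+1$.

For ellipsoids, let $\mathbb B$ be the unit ball and $\mathcal E_y=c+A\mathbb B$. Let $(c,A)$ range over a box containing all optimal solutions. Take
$$f(p,y)=|\det A|+C\operatorname{dist}(p,\mathcal E_y).$$
We check that the penalty is exact for a large constant $C$. Suppose $P\subseteq\mathcal E_y+t\mathbb B$, and let $a_i$ be the semiaxes, with minimum $a$. If $0<t\le a$, dilate $\mathcal E_y$ by $1+t/a$. If $t>a$, replace the semiaxes by $2\max(a_i,t)$. In either case the new ellipsoid contains $P$ and has determinant at most $|\det A|+O(t)$. So $\mu$ is a constant multiple of the optimal volume. John's theorem [10] gives $h\le d(d+3)/2$.

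*Part 2.* For shells, let $f$ be the distance to the sphere through $z\in X$ with center $z+\rho u$, where $u$ is a unit vector and $\rho\in[0,\infty]$. The value $\rho=\infty$ represents a hyperplane. With $\rho=t/(1-t)$, the cost is continuous and semialgebraic. For any center, the middle sphere of the thinnest enclosing shell meets $\mathrm{CH}(P)$. So $\mu$ is half the infimum of the shell widths. Coresets of size $\mathrm{poly}(1/\varepsilon)$ exist by [2].

For slabs, take $f(p,y)=\min_{i\le k}|\langle u_i,p\rangle-b_i|$. Edwards and Varadarajan [9] prove the following for fixed $k$ and $d$. Every integer point set in $[-\Delta,\Delta]^d$ has a subset of size $\mathrm{poly}(\log\Delta/\varepsilon)$ such that any $k$ slabs covering the subset cover the whole set after expansion by $1+\varepsilon$. Rounding $P$ to a grid of spacing $\Theta(\eta)$ gives $h(\varepsilon,\eta)\le\mathrm{poly}(1/\varepsilon,\log(1/\eta))$.

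*Part 3.* Let $P=\{(i/N,1/N):0\le i\le N\}$ and $Y=[0,1]$. Then $\mu(P)=1/(2N)$, while every proper subset has value 0. Hence $h(\varepsilon,\eta)>N$ whenever $\eta<1/(2N)$.

All three parts now follow from Theorem 5.1. ∎

**Proof of Proposition 5.3.** (a) Let $m=m(\varepsilon,0)$. Apply Corollary 3.2 to increasingly dense subsets of the unit ball. By compactness, some $2m+4$ points of the ball have width at least $2t$, where $t=1/(1+\varepsilon)$. The caps $\{u:\pm\langle u,q\rangle\ge t\}$ determined by these points $q$ then cover the unit sphere. Each has normalized measure at most
$$\tfrac12(1-t^2)^{(d-1)/2}\le\tfrac12(2\varepsilon)^{(d-1)/2},$$
and the bound follows.

(b) Consider a network of pooled dimension $m\ge1$. Let $N=m+1$ and $t=N^{-2}$, and take the vectors $u_i$ from the proof of Proposition 2.3. For $\|x\|_\infty=1$, set
$$C(x)=\big\{\tfrac12(1+tx_i)u_i,\ -\tfrac12(1-tx_i)u_i\big\}_{i\le N}.$$
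This cloud has diameter 1, because $(1+t)\cos(\pi/(2N))\le1$. The union $C(x)+C(-x)$ has diameter $1+t$.

By the Borsuk–Ulam theorem, $2C(x)$ and $2C(-x)$ have the same transcript for some $x$. By Lemma A.3, so does $C(x)+C(-x)$. Therefore $\eta\ge(m+1)^{-2}$. ∎
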